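# DP-PCA via a Backward Iterate: A Short Proof of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kong, Jain and Oh showed that a single-pass algorithm, DP-PCA, privately estimates a principal component at a nearly optimal rate, with noise that adapts to the spread of the data. Their proof has two difficult points: $(i)$ it rests on a convergence theorem for products of independent random matrices, and $(ii)$ the adaptive noise depends on the iterate, so the matrices to which that theorem is applied are not independent. We give a direct proof that avoids both. We measure the iterate against the true eigenvector propagated *backward* through the remaining minibatches. The sampling noise then cancels from the recursion for the overlap, and convergence follows from Markov's inequality and a scalar induction. The learning rate is constant, and the samples need not be bounded.

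## 1 Introduction

Principal Component Analysis (PCA) is often run on personal data, and differential privacy (DP) [1] limits what its output can reveal about one person. Without privacy, Oja's algorithm [2] finds the top eigenvector from $n$ Gaussian samples in $d$ dimensions with error $\tilde O(\sqrt{d/n})$ [3]. Liu, Kong, Jain and Oh [4, Theorem 5.1] showed that privacy adds only $\tilde O(d/(\varepsilon n))$. Their theorem covers a general light-tailed matrix model, in which the cost of privacy shrinks with the randomness of the data.

Their analysis reduces to the theorem of [3], which is designed for $n$ very noisy steps. DP-PCA, however, takes only $O(\log^2 n)$ steps, each on a large minibatch. *Can it be analyzed as directly as the power method?*

We show that it can. The usual analysis tracks the overlap of the iterate with the top eigenvector. This overlap starts near $1/\sqrt d$, which may be below the available bound on the sampling noise. We track the overlap with a moving vector instead, chosen so that sampling noise does not enter the recursion.

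Section 2 gives the model. Section 3 explains where the usual argument stops, and Section 4 states the lemma that replaces it. Section 5 states the theorem and compares it with the statement in [4], which omits two terms that its own proof needs. Section 6 treats private mean estimation. Complete proofs are in Appendix C, and they use no result of [4].

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $L:=\log(1/\delta)$. With $K$ and $a$ from Assumption 1, let $\Gamma:=(2+K)\log n$. Then $X\lesssim Y$ means $X\le \Gamma^{C}Y$ for a constant $C$ depending only on $a$. These are the factors hidden by $\tilde O$ in [4]. Finally, $\mathrm{clip}_R$ is the projection onto the Euclidean ball of radius $R$ about the origin.

## 2 Problem formulation and background on DP

We keep the labels of [4].

**Assumption 1.** The matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$, $d\ge2$, are i.i.d. and need not be symmetric.

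- **A.1.** $\Sigma:=\mathbb E A_i$ is symmetric positive semidefinite, with top eigenvalues $\lambda_1>\lambda_2$ and unit top eigenvector $v_1$. Let $\kappa:=\lambda_1/(\lambda_1-\lambda_2)$.
- **A.3.** Both $\mathbb E[(A_i-\Sigma)(A_i-\Sigma)^\top]$ and $\mathbb E[(A_i-\Sigma)^\top(A_i-\Sigma)]$ have norm at most $\lambda_1^2V$.
- **A.4.** Let $H_w:=\lambda_1^{-2}\,\mathrm{Cov}(A_iw)$ and $\gamma^2:=\max_{\|w\|=1}\|H_w\|$. For all unit vectors $x,w$ and all $p\in(0,1/2]$,
$$\mathbb P\Big(|x^\top(A_i-\Sigma)w|>K\lambda_1\|H_w\|^{1/2}\log^a(1/p)\Big)\le p .$$

Assumption A.2 of [4], that $\|A_i-\Sigma\|\le\lambda_1M$ almost surely, is not needed. In [4], A.4 is an exponential moment bound, which implies the form above by Markov's inequality. If that moment is bounded by $2$ rather than $1$, as in [7], replace $K$ by $2^aK$.

### 2.1 Oja's algorithm

Oja's algorithm starts from a random unit vector. At each step it adds $\eta A_tw_{t-1}$ to the iterate $w_{t-1}$ and normalizes. DP-PCA replaces the gradient $A_tw_{t-1}$ by a private estimate of its mean over a minibatch.

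### 2.2 Background on differential privacy

Two datasets of public size $n$ are *neighboring* if they differ in one entry. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in\mathcal E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in\mathcal E)+\delta$ for all neighbors $S,S'$ and all events $\mathcal E$.

This also covers adding or removing one element of a multiset. Pad with zeros or subsample to size $n$, and shuffle. The two resulting sequences can be coupled to differ in at most one entry. The standard mechanisms we use are stated in Appendix B.

### 2.3 Comparisons with existing proofs

The proof in [4] rewrites the privacy noise as a Gaussian matrix and bounds the perturbed minibatch matrices in spectral norm. It then invokes [3, Theorem 4.1] and balances a decaying learning rate. That theorem assumes independent matrices, whereas the scale of the Gaussian matrix at step $t$ depends on $w_{t-1}$.

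Gu, Kumar, Tian and Yang [5] give a simpler analysis of Oja's algorithm, through a trace potential and eigenvalue majorization. They already dispense with A.2. Their updates must also be independent, and their private algorithm uses a publicly known noise scale. The adaptive algorithms of Düngler and Sanyal [6, 7] are again analyzed through general theorems on Oja's algorithm.

Our convergence argument uses no such theorem, no moments of matrix products and no matrix concentration. It allows the noise scale to depend on the iterate.

## 3 First attempt: the noisy power method

Hardt and Price [8] prove that the noisy power method converges from a random start under two conditions. Relative to $\lambda_1$, each perturbation must have norm $O(1/\kappa)$, and its component along $v_1$ must be $O(1/(\kappa\sqrt d))$.

For the isotropic privacy noise these conditions are essentially the same. For the sampling noise they are not. In a batch of size $m$, its $v_1$-component can have standard deviation $\gamma/\sqrt m$. Using this bound requires $n$ of order $\kappa^2\gamma^2d$, which the theorem does not assume.

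**Example 3.1.** Let $A_i=e_1e_1^\top\pm d\,(e_1e_2^\top+e_2e_1^\top)$ with a uniformly random sign. Then $\kappa=1$, $M=\gamma=d$ and $V=d^2$. For constant $\varepsilon$ and $\delta=1/n$, the theorem asks for $\tilde O(d^2)$ samples, while the argument above asks for $d^3$.

## 4 The remaining challenge: sampling noise at a random start

Write the iteration as
$$w_t'=(F+E_t)w_{t-1}+\xi_t,\qquad w_t=w_t'/\|w_t'\|,\qquad t=1,\dots,T, \tag{1}$$
where $F$ is the mean update, $E_t$ is the sampling error and $\xi_t$ is the privacy error. Define the *backward iterates*
$$u_T:=v_1,\qquad u_{t-1}:=(F+E_t)^\top u_t. \tag{2}$$
They appear only in the analysis. By construction,
$$\langle u_t,w_t'\rangle=\langle u_{t-1},w_{t-1}\rangle+\langle u_t,\xi_t\rangle . \tag{3}$$

The sampling error is absent from (3), so only the privacy error has to be small compared with $1/\sqrt d$. Moreover, $w_{t-1}$ depends only on earlier batches and $u_t$ only on later ones. Both are therefore fixed vectors as far as batch $t$ is concerned.

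The following lemma is deterministic. It is proved in Appendix C.1.

**Lemma 4.1.** Let $\alpha,\theta\in(0,1]$ and $0\le r\le\alpha/8$. Let $F$ be symmetric, with $Fv_1=v_1$ and all other eigenvalues in $[0,1-\alpha]$. Suppose that the unit vector $w_0$ satisfies $|\langle u_0,w_0\rangle|\ge\theta\|u_0\|$, and that for every $t$,
$$\text{(a) }\ \|E_t^\top u_t\|\le\tfrac{\alpha}{8}\|u_t\|,\qquad \text{(b) }\ \|E_tw_{t-1}+\xi_t\|\le r,\qquad \text{(c) }\ |\langle u_t,\xi_t\rangle|\le\tfrac{\alpha\theta}{24}\|u_t\|.$$
Then $\sin(w_T,v_1)\le e^{-\alpha T/4}/\theta+8r/\alpha$.

## 5 Differentially Private Principal Component Analysis (DP-PCA)

> **Algorithm 1: DP-PCA** [4, Algorithm 3]
>
> **Input:** $S=(A_i)_{i=1}^n$, $(\varepsilon,\delta)$, batch size $B$, learning rate $\eta$, and $\zeta\in(0,1)$.
>
> 1. Draw $w_0$ uniformly from the unit sphere.
> 2. For $t=1,\dots,T:=\lfloor n/B\rfloor$:
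>    - apply a private mean estimator to $(A_{B(t-1)+i}\,w_{t-1})_{i=1}^B$ to obtain $\hat g_t$;
>    - let $w_t$ be $w_{t-1}+\eta\hat g_t$ normalized (keep $w_{t-1}$ if this vector is zero).
> 3. Return $w_T$.

Section 6 describes two interchangeable estimators. The *histogram estimator* is the one in [4]. The *quantile estimator* is simpler and needs fewer samples.

**Theorem 5.1.** Let $\varepsilon\in(0,0.9)$ and $\delta\in(0,1)$. With either estimator, Algorithm 1 is $(\varepsilon,\delta)$-DP for all $S$, $B$, $\eta$ and $\zeta$.

There is a constant $C_0=C_0(a)$ for which the following holds. Suppose that Assumption 1 holds, that $\delta\le1/n$, and that
$$n\ge e^{\kappa},\qquad n\ge\Gamma^{C_0}\Big(\kappa^2V+\frac{\sqrt{dL}}{\varepsilon}+\frac{d\,\kappa\,\gamma\sqrt L}{\varepsilon}\Big). \tag{4}$$
If the histogram estimator is used, suppose also that
$$n\ge\Gamma^{C_0}\,\frac{\sqrt d\,L^{3/2}+dL}{\varepsilon}. \tag{5}$$
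Take $B=\lfloor n/(100\log^2n)\rfloor$, $\eta=1/\lambda_1$ and $\zeta=0.01$. Then, with probability at least $0.99$,
$$\sin(w_T,v_1)\ \lesssim\ \kappa\Big(\sqrt{\frac Vn}+\frac{\gamma\,d\sqrt{\log(1/\delta)}}{\varepsilon n}\Big)+n^{-10}. \tag{6}$$

**Comparison with the original statement.** Theorem 5.1 of [4] asks that $n$ exceed, up to the same hidden factors,
$$e^{\kappa^2}+\sqrt d\,L^{3/2}/\varepsilon+\kappa M+\kappa^2V+d\kappa\gamma\sqrt L/\varepsilon .$$
Condition (4) is weaker than this. Our learning rate also depends on $\lambda_1$ alone. Two terms in our statement are not printed in [4], although its proof needs both.

*The term $dL/\varepsilon$ in (5).* This is the batch size required by [4, Theorem 6.1], which the original proof invokes at every step. We do not remove it for the histogram estimator. The quantile estimator does not need it, and so attains (6) under the sample size printed in [4].

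*The term $n^{-10}$ in (6).* The original proof has a remainder $1/n^2$ in $\sin^2(w_T,v_1)$ [4, Appendix E.1], which its statement drops. Ours is smaller, and is absorbed by the first term of (6) whenever $V\ge n^{-19}$.

Some remainder is unavoidable. If $A_i=\mathrm{diag}(2,1)$ for all $i$, then $\gamma=0$ and $V$ can be arbitrarily small. Yet even with exact gradients, any positive learning rates give $\tan(w_T,v_1)\ge2^{-T}\tan(w_0,v_1)$.

## 6 Private mean estimation for the minibatch gradients

Let $g_1,\dots,g_B$ be the gradients and let $m:=\lfloor B/2\rfloor$. The *first half* is $g_1,\dots,g_m$ and the *second half* is $g_{m+1},\dots,g_{2m}$. Both estimators approximate the mean $\bar g$ of the second half, and neither is given $\gamma$. An estimator outputs $0$ if the batch is too small to run it or if a histogram returns $\perp$.

**The quantile estimator.** This is a simplified form of the shifted clipped mean of Huang, Liang and Yi [9]. It uses a noisy binary search, $\mathrm{Search}_{\varepsilon_0}$, on a list of real numbers.

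Let $J:=\lceil\log_2(2n^{14})\rceil$ and $\Delta:=4J\log n/\varepsilon_0$. Start with the interval $[-n^2,n^2]$ and repeat the following $J$ times. Count the inputs exceeding the midpoint and add $\mathrm{Lap}(J/\varepsilon_0)$ noise. Keep the upper half if the result exceeds $\Delta$, and the lower half otherwise. At the end, return the right endpoint.

> **Algorithm 2: Quantile estimator.** Let $x_i:=\eta g_{m+i}$ for $i\le m$.
>
> 1. For each $j\le d$, set $c_j:=\mathrm{Search}_{\varepsilon_0}((x_{ij})_i)$, with $\varepsilon_0:=\varepsilon/(6\sqrt{2d\log(4/\delta)})$.
> 2. Set $R:=\max\{0,\ \mathrm{Search}_{\varepsilon/3}((\|x_i-c\|)_i)\}$.
> 3. Draw $z\sim\mathcal N(0,\mathbf I_d)$ and return $\hat g$, where
> $$\eta\hat g=c+\frac1m\sum_{i}\mathrm{clip}_R(x_i-c)+\frac{6R\sqrt{2\log(2.5/\delta)}}{\varepsilon m}\,z .$$

**The histogram estimator.** This is [4, Algorithms 4 and 5], with the parameters that DP-PCA passes to them. The private histogram is described in Appendix B.

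> **Algorithm 3: Histogram estimator.** Let $(\varepsilon',\delta',\zeta'):=(\varepsilon/2,\ \delta/2,\ \zeta/(2T))$ and $\ell:=\log^a(md/\zeta')$.
>
> 1. From the first half, form $y_i:=g_{2i}-g_{2i-1}$. Split these into $k:=\lceil30\log(1/(\delta'\zeta'))/\varepsilon'\rceil$ groups of size $b:=\lfloor m/(2k)\rfloor$. In each group, compute $\|\frac1b\sum y_iy_i^\top\|$.
> 2. Run the $(\varepsilon',\delta')$ histogram on these $k$ numbers, with bins $\{0\}$ and $[2^{j/4},2^{(j+1)/4})$ for $j\in\mathbb Z$. Let $\Lambda$ be the left endpoint of the returned bin.
> 3. For each coordinate $j$ of the second half, run the $\big(\varepsilon'/(4\sqrt{2d\log(4/\delta')}),\ \delta'/(4d)\big)$ histogram with bins of width $\tau:=2^{1/4}K\sqrt{2\Lambda}\log^a25$ (single points if $\Lambda=0$). Let $c_j$ be the left endpoint of the returned bin.
> 4. Truncate coordinate $j$ of the second half to $[c_j-R,c_j+R]$, where $R:=3K\sqrt{2\Lambda}\,\ell$. Draw $z\sim\mathcal N(0,\mathbf I_d)$ and return the truncated mean plus $\frac{4R\sqrt{2d\log(2.5/\delta')}}{\varepsilon'm}\,z$.

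The convergence proof uses only the following guarantee. It is proved for the two estimators in Appendices C.3 and C.4, which are independent of each other.

**Lemma 6.1.** Both estimators are $(\varepsilon,\delta)$-DP. Under the hypotheses of Theorem 5.1, there is a number
$$\nu\lesssim\frac{\gamma\sqrt{dL}}{\varepsilon n}+n^{-12}$$
with the following property. If $g_i=A_iw$ for a fixed unit vector $w$, then with probability at least $1-0.006/T$,
$$\eta(\hat g-\bar g)=\beta+\sigma z\qquad\text{with }\|\beta\|\le\nu\text{ and }0\le\sigma\le\nu,$$
where $z$ is the estimator's Gaussian vector.

### 6.1 Proof sketch of Theorem 5.1

Condition on $w_{t-1}$ and $u_t$. The two variance bounds in A.3 control $E_t^\top u_t$ and $E_tw_{t-1}$ by Markov's inequality. By Lemma 6.1, the privacy error has size about $\nu$ along $u_t$ and about $\sqrt d\,\nu$ in norm. There are only $O(\log^2n)$ steps, so a union bound is affordable, and Lemma 4.1 applies.

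## 7 Discussion

The backward iterate separates the two kinds of noise. Sampling noise is linear in the iterate and is absorbed into the reference vector. Privacy noise is not linear, but it is small in any fixed direction.

The argument relies on large minibatches, so it does not replace the single-sample analyses of [3, 5]. As in [4], the hypotheses force $\kappa\le\log n$, so the power of $\kappa$ in (6) is not distinguished from the hidden factors. We have not optimized those factors. For small spectral gaps, see [5, 7, 10].

# Appendix

## A Related work

**Power methods.** The minibatch power method was analyzed in [11] and [8]. The closest antecedent of Lemma 4.1 is the tangent recursion of Hardt and Price [8, Lemma 2.3], and our forward induction is modeled on it. The vector $u_0$, the transposed product applied to $v_1$, appears in [3], where it is controlled by moment estimates. Invariant cones are a classical tool for matrix products; see, for example, [12]. Our contribution is to use the whole sequence $(u_t)$ as the reference direction in the tangent recursion. We know of no earlier use of it for this purpose.

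**Private PCA.** Algorithm 1 and the idea of adapting the noise through private mean estimation are due to [4]. Düngler and Sanyal [6, 7] extend the approach to $k$ components. The second of these papers removes the exponential dependence on $\kappa$ for symmetric samples. It starts with a non-adaptive phase, and its sample size has $K\gamma+1$ in place of $\gamma$. Ene and Nguyen [10] give a short martingale analysis of private power iteration, for Gaussian data and a fixed noise scale.

**Private mean estimation.** We claim no novelty for the estimators. Algorithm 2 adapts [9]. Algorithm 3 is from [4], which builds on [14], and our analysis of its eigenvalue step follows the same truncation and concentration route.

## B Preliminaries on differential privacy

**Laplace and Gaussian mechanisms** [13, Theorems 3.6 and A.1]. Adding $\mathrm{Lap}(1/\varepsilon)$ noise to a count is $(\varepsilon,0)$-DP. For $\varepsilon<1$, adding Gaussian noise of standard deviation $s\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate of a query with Euclidean sensitivity $s$ is $(\varepsilon,\delta)$-DP.

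**Composition** [13, Section 3.5]. Privacy parameters add under adaptive composition. For $\varepsilon\le0.9$, the composition of $d$ mechanisms that are each $\big(\varepsilon/(2\sqrt{2d\log(2/\delta)}),\ \delta/(2d)\big)$-DP is $(\varepsilon,\delta)$-DP.

**The $(\varepsilon,\delta)$ histogram** [14, Lemma 2.3]. Add $\mathrm{Lap}(2/\varepsilon)$ noise to the count of each occupied bin. Return the bin with the largest noisy count if that count is at least $1+(2/\varepsilon)\log(2/\delta)$, and return $\perp$ otherwise. This is $(\varepsilon,\delta)$-DP. For $\varepsilon\le1$, the Laplace tail bound gives:

$(\ast)$ If some bin holds at least $(6/\varepsilon)\log(2/\delta)$ points, then an occupied bin is returned with probability at least $1-\delta$.

## C The analysis of DP-PCA

### C.1 Proof of Lemma 4.1 on the backward iterate

Let $P:=\mathbf I-v_1v_1^\top$ and $c_t:=\langle u_t,v_1\rangle$.

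**Backward induction.** We claim that $c_t>0$ and $\|Pu_t\|\le c_t$ for all $t$. This holds at $t=T$. If it holds at $t$, then $\|u_t\|\le2c_t$, so (a) gives $\|E_t^\top u_t\|\le\alpha c_t/4$. Hence
$$c_{t-1}\ge(1-\alpha/4)\,c_t,\qquad \|Pu_{t-1}\|\le(1-\alpha)c_t+\alpha c_t/4\le c_{t-1}, \tag{7}$$
which proves the claim.

**Forward induction.** Let $s_t:=\|Pw_t\|$ and $q_t:=|\langle u_t,w_t\rangle|/c_t$. The claim gives $|\langle v_1,w_t\rangle|\le q_t+s_t$, and so
$$1=\|w_t\|\le q_t+2s_t. \tag{8}$$

We show that $q_t>0$ and $s_t/q_t\le1/\theta$ for all $t$. This holds at $t=0$ because $q_0\ge\theta$. Suppose it holds at $t-1$. Then (8) gives $q_{t-1}\ge\theta/3$. By (3), (7) and (c),
$$\|w_t'\|\,q_t\ \ge\ (1-\alpha/4)\,q_{t-1}-\alpha\theta/12\ \ge\ (1-\alpha/2)\,q_{t-1}.$$
The left side equals $|\langle u_t,w_t'\rangle|/c_t$, so in particular $w_t'\neq0$. By (b), (8) and $r\le\alpha/8$,
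$$\|w_t'\|\,s_t\ \le\ (1-\alpha)s_{t-1}+r\,(q_{t-1}+2s_{t-1})\ \le\ (1-3\alpha/4)\,s_{t-1}+r\,q_{t-1}.$$
Dividing the two inequalities gives
$$\frac{s_t}{q_t}\le\Big(1-\frac\alpha4\Big)\frac{s_{t-1}}{q_{t-1}}+2r. \tag{9}$$
Since $2r\le\alpha/(4\theta)$, the right side is at most $1/\theta$, which closes the induction.

Iterating (9) yields $s_T/q_T\le e^{-\alpha T/4}/\theta+8r/\alpha$. Finally $u_T=v_1$, so $s_T/q_T=\tan(w_T,v_1)\ge\sin(w_T,v_1)$. ∎

### C.2 Proof of Theorem 5.1 on the privacy and utility of DP-PCA

**Privacy.** A replaced sample lies in at most one batch, say batch $t$. The law of $w_{t-1}$ is unaffected. Given $w_{t-1}$, only one gradient changes, so $\hat g_t$ is $(\varepsilon,\delta)$-DP by Lemma 6.1. The later steps are post-processing with unchanged data.

**Conventions.** In all utility arguments, $C_0$ is chosen last. Condition (4) implies $L\ge1$, $d\le n^2$, $\kappa\le\log n$ and $n\ge\Gamma^{C_0}$. So we may take $n$ large. Then $96\log^2n\le T\le200\log^2n$ and $n\lesssim m$, and a probability of order $1/n$ is below $0.001/T$.

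**Utility.** Let $\bar A_t$ be the average of the $m$ matrices in the second half of batch $t$. Algorithm 1 is the iteration (1) with
$$F=\tfrac12(\mathbf I+\eta\Sigma),\qquad E_t=\tfrac\eta2(\bar A_t-\Sigma),\qquad \xi_t=\tfrac\eta2(\hat g_t-\bar A_tw_{t-1}).$$
The matrix $F$ satisfies the hypothesis of Lemma 4.1 with $\alpha=1/(2\kappa)$. Define $u_t$ by (2).

The pair $(w_{t-1},u_t)$ is a function of $w_0$, the batches other than $t$, and the coins of earlier steps. It is therefore independent of batch $t$ and the coins of step $t$. We condition on this pair in the first two bounds below.

1. *Sampling error.* By A.3, both $\mathbb E\|E_tx\|^2$ and $\mathbb E\|E_t^\top x\|^2$ are at most $V\|x\|^2/(4m)$ for fixed $x$. Let $\psi:=\sqrt{250\,TV/m}$. By Markov's inequality, except with probability $0.002/T$,
$$\|E_tw_{t-1}\|\le\psi,\qquad\|E_t^\top u_t\|\le\psi\|u_t\|.$$

2. *Privacy error.* Except with probability $2(d+1)n^{-4.5}$, we have $|\langle x,z\rangle|\le3\sqrt{\log n}\,\|x\|$ for $x=u_t$ and for every coordinate vector $x$. Let $\nu':=2\nu\sqrt{\log n}$. By Lemma 6.1, except with total probability $0.007/T$,
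$$\|\xi_t\|\le\sqrt d\,\nu',\qquad|\langle u_t,\xi_t\rangle|\le\nu'\|u_t\|.$$

3. *Initialization.* For a fixed unit vector $x$, we have $\mathbb P(|\langle x,w_0\rangle|<\theta)\le\theta\sqrt d$. Indeed, for $d\ge3$ the density of $\langle x,w_0\rangle$ is at most $\sqrt{d/(2\pi)}$, and for $d=2$ the probability is $\frac2\pi\arcsin\theta$. Let $\theta:=1/(1000\sqrt d)$. Since $u_0$ is independent of $w_0$, we get $|\langle u_0,w_0\rangle|\ge\theta\|u_0\|$ except with probability $0.001$.

By a union bound, all of these hold for all $t$ with probability at least $0.99$. Set $r:=\psi+\sqrt d\,\nu'$. Then
$$\frac r\alpha\ \lesssim\ \kappa\sqrt{\frac Vn}+\frac{\kappa\gamma d\sqrt L}{\varepsilon n}+n^{-11}. \tag{10}$$
By (4) with $C_0$ large, $r\le\alpha/24000$. This gives (a) and (b). It also gives (c), because $\nu'\le r/\sqrt d\le\alpha\theta/24$. Lemma 4.1 now yields
$$\sin(w_T,v_1)\le1000\sqrt d\,e^{-T/(8\kappa)}+8r/\alpha\le1000\,n^{-11}+8r/\alpha .$$
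Together with (10), this proves (6). ∎

### C.3 Proof of Lemma 6.1 for the quantile estimator

**Privacy.** $\mathrm{Search}_{\varepsilon_0}$ is $(\varepsilon_0,0)$-DP by the Laplace mechanism and composition. So step 1 is $(\varepsilon/3,\delta/2)$-DP and step 2 is $(\varepsilon/3,0)$-DP. The clipped mean has sensitivity $2R/m$, so step 3 is $(\varepsilon/3,\delta/2)$-DP.

**The search.** Each Laplace variable exceeds its threshold $\Delta$ in absolute value with probability $n^{-4}$. There are $(d+1)J$ of them, so none does, except with probability $O(1/n)$.

On this event, the left endpoint moves only to points exceeded by some input. The right endpoint moves only to points exceeded by at most $2\Delta$ inputs. The final interval has length at most $\omega:=n^{-12}$. Hence, for inputs in $[-n^2,n^2]$,
$$\text{output}\le\text{largest input}+\omega,\qquad\text{and at most }2\Delta\text{ inputs exceed the output}. \tag{11}$$

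**The center.** Let $\rho:=K\gamma(4\log n)^a$ and $D:=\sqrt d\,(2\rho+\omega)$. By A.4 with $p=n^{-4}$, all $x_i$ satisfy $\|x_i-\eta\Sigma w\|_\infty\le\rho$, except with probability $mdn^{-4}\le1/n$. Condition (4) gives $\sqrt d\,\rho\le n$. So $D$ and all $|x_{ij}|$ are at most $n^2$.

In step 1 we have $\Delta\lesssim\sqrt{dL}/\varepsilon$, so $2\Delta<m$ by (4). Then (11) gives
$$\min_ix_{ij}\le c_j\le\max_ix_{ij}+\omega .$$
Thus $\|x_i-c\|\le D$ for every $i$.

**The radius.** In step 2 we have $\Delta\lesssim1/\varepsilon$. By (11), $R\le2D$ and at most $2\Delta$ points are clipped. Each clipped point moves by at most $D$. The clipping error $\beta$ therefore satisfies $\|\beta\|\le2\Delta D/m$. Both $\|\beta\|$ and the noise scale $\sigma$ are then
$$\lesssim\ \frac{D\sqrt L}{\varepsilon n}\ \lesssim\ \frac{(\gamma+\omega)\sqrt{dL}}{\varepsilon n}\ \le\ \frac{\gamma\sqrt{dL}}{\varepsilon n}+n^{-12}. \qquad ∎$$

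### C.4 Proof of Lemma 6.1 for the histogram estimator

**Privacy.** One gradient affects at most one of the $k$ norms, so step 2 is $(\varepsilon',\delta')$-DP. Step 3 is $(\varepsilon'/2,\delta'/2)$-DP by composition. So is step 4, since the truncated mean has sensitivity $2R\sqrt d/m$. The total is $(\varepsilon,\delta)$.

For utility, let $h:=\lambda_1^2\|H_w\|\le\lambda_1^2\gamma^2$. If $h=0$, all gradients coincide and each histogram has one occupied bin. By $(\ast)$ and (5), the estimator then returns $\bar g$ except with probability $O(1/n)$. Assume now that $h>0$.

**The scale.** We use the matrix Bernstein inequality [15, Theorem 1.4]. If $X_1,\dots,X_b$ are i.i.d. centered symmetric $d\times d$ matrices with $\|X_i\|\le U$ and $\|\mathbb EX_i^2\|\le W$, then
$$\mathbb P\Big(\Big\|\frac1b\sum_iX_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{bs^2}{2W+2Us/3}\Big).$$

We have $\|\mathbb Ey_iy_i^\top\|=2h$. Let $\rho:=2K\sqrt h\,(4\log n)^a$ and $\tilde y_i:=y_i\mathbf 1\{\|y_i\|_\infty\le\rho\}$. By A.4, $\mathbb P(\tilde y_i\ne y_i)\le2dn^{-4}\le2n^{-2}$. Integrating A.4 gives $\mathbb E\langle x,y_i\rangle^4\lesssim h^2$ for unit $x$. By Cauchy–Schwarz,
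$$\|\mathbb Ey_iy_i^\top-\mathbb E\tilde y_i\tilde y_i^\top\|\lesssim h/n,$$
so this difference is at most $h/4$.

Apply Bernstein to $X_i=\tilde y_i\tilde y_i^\top-\mathbb E\tilde y_i\tilde y_i^\top$, with $U=d\rho^2$, $W=2hd\rho^2$ and $s=h/4$. One group fails with probability at most $2d\exp(-bh/(70d\rho^2))$. Since $\rho^2\lesssim h$ and $k\lesssim L/\varepsilon$, condition (5) makes this at most $n^{-2}$.

So, except with probability $O(1/n)$, all $k$ norms lie in $[1.5h,2.5h]$. This interval meets at most five bins, and one of them holds at least $k/5\ge(6/\varepsilon')\log(2/\delta')$ points. By $(\ast)$, an occupied bin is returned except with probability $\delta'\le1/n$. Then $h\le\Lambda\le3h$.

**No truncation.** By A.4, except with probability $\zeta'=0.005/T$, every gradient in the second half satisfies $\|g_i-\Sigma w\|_\infty\le K\sqrt h\,\ell$. Since $\tau\ge K\sqrt h$, each coordinate occupies at most $2\ell+2\lesssim1$ bins. One of them holds at least $m/(2\ell+2)$ points.

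The count required by $(\ast)$ in step 3 is $\lesssim\sqrt d\,L^{3/2}/\varepsilon$, which is smaller than this by (5). So all $d$ histograms return occupied bins, except with probability $\delta'/4$. Each $c_j$ is then within $\tau$ of a data value. Since $\ell\ge\log^a25$, every gradient in the second half satisfies
$$\|g_i-c\|_\infty\le2K\sqrt h\,\ell+\tau\le(\sqrt2+2^{1/4})K\sqrt{2\Lambda}\,\ell\le R .$$

Nothing is truncated, so $\beta=0$. Since $\Lambda\le3\lambda_1^2\gamma^2$, we have $\eta R\lesssim\gamma$, and hence $\sigma\lesssim\gamma\sqrt{dL}/(\varepsilon n)$. The total failure probability is $0.005/T+O(1/n)\le0.006/T$. ∎
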